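# Memorization Forces Kernel Behavior in Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot fine-tuning is often well described by the empirical neural tangent kernel (eNTK) of the pre-trained network, although pre-training itself is not a kernel method. Existing proofs assume that the model already solves the downstream task, that pre-training was lazy, or that a penalty holds the weights in place. We show that kernel behavior follows from how much the network has learned. Take any balanced two-layer ReLU network, of any width and trained by any algorithm, that fits $M$ noisy labels on the sphere in dimension $d\ll M$ with nearly minimal norm. We prove that SGD on up to $\sqrt{Md}/\mathrm{polylog}(M)$ new examples with arbitrary targets fits those targets, keeps its features fixed, and makes the same test predictions as the eNTK. The threshold $\sqrt{Md}$ is sharp up to logarithms. The main step shows, with no randomness in the weights, that memorization makes the eNTK well conditioned on nearly $M$ fresh inputs. For deep models with bounded derivatives, we show that high-rank logits have a similar effect.

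## 1 Introduction

Pre-training changes the features of a network, while few-shot fine-tuning of the same network often does not. What does pre-training do to the weights that makes later training lazy? Can fine-tuning be lazy while it corrects large errors? How many examples count as few?

Malladi et al. (2023) studied fine-tuning through the eNTK
$$\mathcal K(\xi,\xi')=\langle\nabla f(\xi;\theta_0),\nabla f(\xi';\theta_0)\rangle,$$
where $\theta_0$ is the pre-trained parameter vector. They identified two properties, Linearization and Fixed Features, and observed both in prompt-based fine-tuning on many language tasks.

Their theorem derives these properties for a bounded number of steps, assuming that the loss derivative on every downstream example vanishes as the width grows. Under that assumption the change in the network's function vanishes too. In their experiments, however, fine-tuning can raise accuracy by tens of points and still show kernel behavior.

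We give a mechanism that allows such changes. Storing many facts forces a network to have large weights and diverse neurons. Large weights let a small relative movement change the output substantially. Diverse neurons let such a movement fit any small dataset. Our contributions are:

1. **We prove that memorization forces a well-conditioned eNTK.** Every balanced two-layer network that stores $M$ noisy labels at nearly minimal norm has a kernel that can fit nearly $M$ new labels (Section 4).
2. **We prove that every such network fine-tunes as a kernel method until the data are fit.** This holds at finite width, for arbitrary targets, and for up to about $\sqrt{Md}$ examples. It applies to global minimizers of cross-entropy with weight decay (Section 5).
3. **We show that this number of examples is optimal.** Beyond $\sqrt{Md}\,\mathrm{polylog}(M)$ examples, fine-tuning and the eNTK can differ by a constant on test data (Section 5).
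4. **We give a version for deep models.** Under derivative bounds, logits of effective rank $r$ force kernel behavior on about $\sqrt r$ examples (Section 6).

## 2 Related Work

**Kernel view of training.** The NTK is due to Jacot et al. (2018). Chizat et al. (2019) showed that a large output scale causes lazy training, and Boix-Adserà and Littwin (2023) determined how large it must be. In those works the user chooses the scale. Here the pre-training data force both the scale and the conditioning. Our analysis of SGD uses approximate convexity, as do Ji and Telgarsky (2020).

**Theory of fine-tuning.** Wei et al. (2022) and Malladi et al. (2023) found that the eNTK of a pre-trained model performs well. Shachaf et al. (2021) and Sun and Raskutti (2026) prove kernel behavior without vanishing residuals, but their pre-training stays close to a random initialization. Afzal et al. (2026) obtain linearization from a penalty on the distance to $\theta_0$. Lauditi et al. (2025) control laziness by a separate parameter. Anguita et al. (2026) study how pre-training shapes the later inductive bias in a solvable model. Dayi and Chen (2024) and Boursier and Flammarion (2026) analyze fine-tuning outside the kernel regime.

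**Conditioning of the NTK.** Lower bounds on the smallest eigenvalue are known for random weights (Nguyen et al., 2021; Montanari and Zhong, 2022; Bombari et al., 2022) and for weights assumed to be evenly spread (Xie et al., 2017). We know of no earlier bound that deduces conditioning on fresh data from what a trained network has fit.

**Memorization and compression.** Language models store a number of facts proportional to their size (Allen-Zhu and Li, 2025). Like Farné et al. (2026), we model facts as random labels mixed with a rule. Bubeck et al. (2020) identified $\sqrt M$ as the total weight needed to memorize $M$ labels. Our theorem has the form of the law of robustness of Bubeck and Sellke (2021), which also derives a property of every model that fits noise. The proof combines the compression view of Arora et al. (2018) with ridge sampling of neurons (Bach, 2017; Avron et al., 2017) and Maurey's sampling argument.

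## 3 Preliminaries

### 3.1 Pre-Training and Fine-Tuning

Let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^d$, $d\ge3$. A network is
$$f(x;\theta)=\sum_{j=1}^n a_j\,\sigma(w_j\cdot x),\qquad \sigma(z)=\max(z,0),\quad\sigma'(0)=0.$$
Its *total weight* is $B=\sum_j|a_j|\|w_j\|$. It is *balanced* if $|a_j|=\|w_j\|$ for all $j$, as is every minimizer of an objective with weight decay. Always $\|\nabla f(x;\theta)\|\le\|\theta\|$.

The pre-training set has $M$ independent examples $(x_i,y_i)$ with $x_i\sim\mu$, $y_i\in\{\pm1\}$ and $\Pr(y_i=1\mid x_i)\in[p,1-p]$, for a fixed $p>0$. Equivalently, a fraction $2p$ of the labels are random facts and the rest follow an arbitrary rule. We write $L=\log M$.

**Definition 3.1 (Memorizer).** For $\kappa\ge1$, a balanced network $\theta_0$ is a *$\kappa$-memorizer* if $y_if(x_i;\theta_0)\ge1$ for all $i\le M$ and $B\le\kappa\sqrt M$.

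We model the role of a prompt as making downstream inputs resemble pre-training inputs. The targets need not agree with the pre-trained predictions.

**Definition 3.2 (In-Domain Task).** A distribution of pairs $(\xi,y)$ is *$\kappa$-in-domain* if $\xi$ has density at most $\kappa$ with respect to $\mu$ and $\mathbb Ey^2\le\kappa^2$. It may depend on $\theta_0$ and on the pre-training set.

Let $\mathrm{cl}(z)=\min(1,|z|)$. For each target $y$ that occurs, the loss $\ell(\cdot,y)$ is convex, nonnegative and zero at $y$. Its derivative is $1$-Lipschitz and satisfies
$$c_0\,\mathrm{cl}(z-y)\le|\ell'(z,y)|\le1$$
for a fixed $c_0>0$. Examples are the Huber loss and, after subtracting its minimum, cross-entropy with label smoothing.

Fine-tuning draws $N$ fresh examples $(\xi_i,y_i)$ and makes $P$ passes of SGD, that is, $T=PN$ steps with independent uniform indices $i_t$:
$$\theta_{t+1}=\theta_t-\eta\chi_t\nabla f(\xi_{i_t};\theta_t),\qquad\chi_t=\ell'(f_t(\xi_{i_t}),y_{i_t}).$$
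Here $f_t=f(\cdot;\theta_t)$, $G=\|\theta_0\|^2=2B$ and $\eta=1/(2G)$. Both layers are trained, without a penalty. Since $\mathbb E_\mu\|\nabla f(x;\theta_0)\|^2\ge G/4$, one step can change a prediction by a constant.

### 3.2 Kernel Behavior

The linearized model is $\bar f(\xi;\theta)=f_0(\xi)+\langle\nabla f(\xi;\theta_0),\theta-\theta_0\rangle$. Running SGD on it with the same indices gives parameters $\bar\theta_t$, output derivatives $\bar\chi_t$ and predictors
$$\bar f_{t+1}(\xi)=\bar f_t(\xi)-\eta\bar\chi_t\,\mathcal K(\xi,\xi_{i_t}).$$

The first two properties below are quantitative forms of those of Malladi et al. (2023). The other two require that learning occurs and that the kernel predicts its outcome.

**Definition 3.3 (Kernel Behavior).** Fine-tuning has *$\epsilon$-kernel behavior* if each of the following has expectation at most $\epsilon$ over the sample, SGD and an independent test input $\xi$.

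1. *Linearization:* $\mathrm{cl}\big(f(\xi;\theta_t)-\bar f(\xi;\theta_t)\big)$, for every $t\le T$.
2. *Fixed Features:* $\mathrm{cl}\big(\|\nabla f(\xi;\theta_t)-\nabla f(\xi;\theta_0)\|^2/G\big)$, for every $t\le T$.
3. *Fit:* $\frac1N\sum_i\mathrm{cl}\big(f_t(\xi_i)-y_i\big)$, for $t$ uniform in $\{0,\dots,T-1\}$.
4. *Same Predictions:* $\mathrm{cl}\big(f_t(\xi)-\bar f_t(\xi)\big)$, for the same random $t$.

Constants $c,C>0$ depend only on $p$, $c_0$ and the exponent $s$ where it appears. They may change between occurrences, and we assume $M\ge C$.

## 4 The Kernel of a Memorizer

**Theorem 4.1.** Let $\kappa\ge1$, $\epsilon\in(0,1)$, $Q=(2\kappa L/\epsilon)^C$ and $d\le M/Q$. With probability at least $1-C/M$ over the pre-training set, the following holds for every $\kappa$-memorizer, every $\kappa$-in-domain task and every $N\le M/Q$. With probability at least $1-\epsilon$, the eNTK matrix $K$ of $N$ downstream inputs satisfies:

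(a) some principal submatrix of size at least $(1-\epsilon)N$ has smallest eigenvalue at least $B/Q$;

(b) $v^\top Kv\ge(B/Q)(\|v\|^2-\epsilon N)$ for all $v\in[-1,1]^N$.

The diagonal of $K$ is at most $2B$, so (a) is optimal up to the factor $2Q$.

*Proof sketch.* Suppose the ReLU gates were nearly of low rank on a noticeable part of the sphere. On that part, the network could be rebuilt from far fewer than $M/d$ sampled gates, and so small a model cannot fit the noise there. The gates therefore have effective rank nearly $M/d$ on most of the sphere. The gradient contains the tensor product of the gates with the input, and a rotation argument shows that this multiplies the rank by nearly $d$. Appendix B has the proof.

## 5 Theory: Memorization Forces Kernel Behavior

**Theorem 5.1 (Main Theorem).** Let $\kappa\ge1$, $\epsilon\in(0,1)$, $P\ge(2\kappa L/\epsilon)^C$ and $d\le M/P^{18}$. With probability at least $1-C/M$ over the pre-training set, the following holds for every $\kappa$-memorizer of every width and every $\kappa$-in-domain task. If
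$$N\le\sqrt{Md}\,/P^3,$$
then $P$ passes of fine-tuning on $N$ examples have $\epsilon$-kernel behavior.

*Proof sketch.* Ignore powers of $\kappa L/\epsilon$. Fitting noise requires $B\gtrsim\sqrt M$. By Theorem 4.1, the linearized model fits the targets with a displacement of squared norm about $N/B$. For any balanced network, a displacement $\Delta$ causes a mean linearization error of about $\|\Delta\|^2/\sqrt d$. The error is therefore about $N/\sqrt{Md}$, plus a sampling term that is small when $d\ll M$. Convexity of the loss controls its accumulation. Appendix C has the proof.

A standard pre-training objective meets the hypothesis.

**Corollary 5.2.** Fix $s$ and let $d\le M\le d^s$, $n\ge M+1$ and $M^{-3/2}\le\omega\le M^{-0.51}$. With probability at least $1-C/M$, every global minimizer of
$$\sum_{i=1}^M\log\big(1+e^{-y_if(x_i;\theta)}\big)+\omega\|\theta\|^2$$
is an $L^C$-memorizer. Theorem 5.1 therefore applies to it with $\kappa=L^C$.

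The threshold in Theorem 5.1 cannot be raised by more than logarithmic factors.

**Theorem 5.3 (Sharpness).** Fix $s$ and use the Huber loss. There is $\kappa=L^C$ with the following property. If $\kappa^6d\le M\le d^s$, then with probability at least $1-C/M$ there are a $\kappa$-memorizer and a $\kappa$-in-domain task such that, for a uniform time $t<T$,
$$\mathbb E\,\mathrm{cl}\big(f_t(\xi)-\bar f_t(\xi)\big)\ge c\qquad\text{whenever}\qquad\kappa\sqrt{Md}\le N\le T\le M/\kappa^2 .$$

*Proof sketch.* We build a memorizer whose eNTK learns a wave of frequency $k$ from about $dk^2$ examples. A true network needs total weight about $\sqrt d\,k^2$ to represent that wave, and fine-tuning keeps the total weight of order $B$. We take $k^2$ to be a large multiple of $B/\sqrt d$. Appendix D has the proof.

## 6 Deep Models with High-Rank Logits

A language model has one output for each word in its vocabulary. The rank of these outputs can play the role of memorization, in any architecture.

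**Theorem 6.1 (Informal version of Theorem E.1).** Suppose the logits of a model have order-one entries and effective rank $r$, and its head has nearly minimal operator norm. Then the word embeddings in the head have root mean square norm at least $\sqrt r$. Take a label word of comparable norm whose normalized logit has bounded first and second derivatives. Prompt-based fine-tuning with this word on $N\ll\sqrt r$ examples has kernel behavior, whatever the targets.

The maximal update parametrization (Yang and Hu, 2021) keeps these norms bounded when the representation has unit norm. This is consistent with a vocabulary that stays fixed as the width grows, as in Malladi et al. (2023). It is impossible once the effective rank of the logits grows too. Unlike Theorem 5.1, this result assumes the derivative bounds that it needs.

## 7 Conclusion

A two-layer network that has efficiently stored $M$ facts must fine-tune as a kernel method on up to about $\sqrt{Md}$ examples. This holds even when fine-tuning changes the predictions on its training set by a constant. In this range, any bound on the clipped test error of eNTK training transfers to actual fine-tuning with an additive $\epsilon$.

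There are several limitations. The main theorem concerns two layers, spherical pre-training inputs and SGD, and its powers of $\kappa L/\epsilon$ are not optimized. The threshold is sharp over all memorizers, but a particular one may stay lazy on larger datasets. We have not verified the hypotheses of Theorem 6.1 for trained Transformers, and we do not treat Adam.

## A A General Criterion for Kernel Behavior

### A.1 Preliminaries

Besides symmetrization, contraction and Gaussian hypercontractivity, we use the following results.

- **(T1)** (Srebro et al., 2010, Theorem 1.) Take a nonnegative loss bounded by $b$ with $2$-Lipschitz derivative, and a class with worst-case Rademacher complexity $\mathfrak R$ on $M$ points. With probability $1-\delta$, every member with zero empirical loss has risk at most $C(L^3\mathfrak R^2+b\log(1/\delta)/M)$.
- **(T2)** (Oliveira, 2010, Lemma 1.) For $m$ i.i.d. vectors with $\|Y\|^2\le R$ and $\|\mathbb EY\otimes Y\|\le1$, the empirical second moment is within $1/2$ of $\mathbb EY\otimes Y$ in operator norm, except with probability $4m^2e^{-m/(80R)}$.
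- **(T3)** (Tropp, 2012.) If $Z$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, then $\Pr(\|Z\|\ge u)\le d\,2^{-u/R}$ for $u\ge2e\|\mathbb EZ\|$.
- **(T4)** (Grothendieck factorization; Tropp, 2009.) A symmetric matrix $O$ equals $DO'D$, with $D$ nonnegative diagonal, $\operatorname{tr}D^2=1$ and $\|O'\|\le2\|O\|_{\infty\to1}$.
- **(T5)** (Vershynin, 2018, Theorem 4.6.1.) A matrix $X$ with $m$ independent rows from $\mu$ satisfies $\sqrt d\|X\|\le C(\sqrt m+\sqrt d+u)$, except with probability $2e^{-u^2}$.
- **(T6)** (Vapnik and Chervonenkis, 1971.) If a family of sets has at most $H$ traces on any $2M$ points, then all its frequencies on $M$ samples are within $u$ of their means, except with probability $4He^{-Mu^2/8}$.

### A.2 Coupling the Two Trajectories

In this subsection $f$ is a ReLU network or any smooth model, $G$ is any bound with $\|\nabla f(\xi;\theta_0)\|^2\le G$, and $\eta=1/(2G)$. Write
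$$g(\xi)=\nabla f(\xi;\theta_0),\qquad J_\Delta(\xi)=\nabla f(\xi;\theta_0+\Delta)-g(\xi),\qquad\|\Delta\|_*=\sqrt{G/N}\,\|\Delta\|.$$
Call an input distribution *$\delta$-flat* if for all $\Delta$ and $D$,
$$\mathbb E|\langle J_\Delta(\xi),D\rangle|\le\delta(1+\|\Delta\|_*^2+\|D\|_*^2),\qquad\mathbb E\|J_\Delta(\xi)\|^2\le\delta G(1+\|\Delta\|_*^2).$$
This is needed only for $\Delta$ in a ball around $0$ that contains every $\theta_t-\theta_0$.

**Proposition A.1.** Let $\zeta\in(0,1)$ and $\delta P^2\le\zeta^3$. Suppose the downstream input distribution is $\delta$-flat. Suppose also that, with probability $1-C\zeta$, the empirical distribution is $\delta$-flat and some $\Delta^\circ$ satisfies
$$\|\Delta^\circ\|_*^2\le\zeta^2P,\qquad\frac1N\sum_i|\bar f(\xi_i;\theta_0+\Delta^\circ)-y_i|\le\zeta^2.\tag{1}$$
Then fine-tuning has $C\zeta$-kernel behavior.

*Proof.* All four quantities are at most $1$, so the exceptional samples contribute $C\zeta$. Fix any other sample. Put $\Delta_t=\theta_t-\theta_0$, $\bar\Delta_t=\bar\theta_t-\theta_0$ and $D_t=\theta_t-\bar\theta_t$.

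**The linear trajectory.** Let $\ell_t$ and $\ell_t^\circ$ be the losses of the linearized model on example $i_t$ at $\bar\Delta_t$ and $\Delta^\circ$. Smoothness and nonnegativity give $\bar\chi_t^2\le2\ell_t$. With convexity, this yields
$$\|\bar\Delta_{t+1}-\Delta^\circ\|_*^2\le\|\bar\Delta_t-\Delta^\circ\|_*^2-\frac{\ell_t}{2N}+\frac{\ell_t^\circ}N.\tag{2}$$
Since $\mathbb E\ell_t^\circ\le\zeta^2$, summing gives $\mathbb E\|\bar\Delta_t\|_*^2\le6P$ and $\frac1T\sum_t\mathbb E\bar\chi_t^2\le8\zeta^2$.

**The difference.** Let
$$e_t(\xi)=f_t(\xi)-\bar f(\xi;\theta_t)=\int_0^1\langle J_{u\Delta_t}(\xi),\Delta_t\rangle\,du.$$
Under either flat distribution, $|e_t|$ has mean at most $\delta(1+2\|\Delta_t\|_*^2)$.

Evaluate all functions at $\xi_{i_t}$ and write $J=J_{\Delta_t}$. Then
$$D_{t+1}=D_t-\eta(\chi_t-\bar\chi_t)g-\eta\chi_tJ,\qquad\langle g,D_t\rangle=f_t-\bar f_t-e_t.$$
As $\ell'$ is increasing and $1$-Lipschitz, $(\chi_t-\bar\chi_t)(f_t-\bar f_t)\ge(\chi_t-\bar\chi_t)^2$. Expanding the square gives
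$$\|D_{t+1}\|^2\le\|D_t\|^2-\eta(\chi_t-\bar\chi_t)^2+\eta\big(4|e_t|+2|\langle J,D_t\rangle|+\|J\|^2/G\big).$$
Take expectations, using flatness and $\mathbb E\|\Delta_t\|_*^2\le12P+2\mathbb E\|D_t\|_*^2$:
$$\mathbb E\|D_{t+1}\|_*^2+\frac{\mathbb E(\chi_t-\bar\chi_t)^2}{2N}\le\Big(1+\frac{C\delta}N\Big)\mathbb E\|D_t\|_*^2+\frac{C\delta P}N.$$
Since $T=PN$ and $\delta P\le1$, we obtain
$$\mathbb E\|D_t\|_*^2\le C\delta P^2\le C\zeta^3,\qquad\mathbb E\|\Delta_t\|_*^2\le CP,\qquad\frac1T\sum_t\mathbb E(\chi_t-\bar\chi_t)^2\le C\delta P.$$

**The four properties.** The middle bound and flatness give Linearization and Fixed Features. At a uniform time, $\chi_t$ and $\bar\chi_t$ have second moment at most $C\zeta^2$. The lower bound on $|\ell'|$ then gives Fit for both $f_t$ and $\bar f_t$. Consequently the training mean of $\mathrm{cl}\langle g,D_t\rangle$ has expectation at most $C\zeta$.

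For any $\rho>0$, symmetrization and contraction give, over the draw of the sample,
$$\mathbb E\sup_{\|D\|_*\le\rho}\Big[\mathbb E_\xi\,\mathrm{cl}\langle g(\xi),D\rangle-\frac1N\sum_i\mathrm{cl}\langle g(\xi_i),D\rangle\Big]\le2\rho.\tag{3}$$
The supremum is nonnegative. Take $\rho=\zeta$ and note that $\Pr(\|D_t\|_*>\zeta)\le C\zeta$. The test mean of $\mathrm{cl}\langle g,D_t\rangle$ thus has expectation at most $C\zeta$. Adding $e_t$ proves Same Predictions. ∎

### A.3 Conditioned Matrices

Call a positive semidefinite $K$ *$(\lambda,\epsilon)$-conditioned* if $v^\top Kv\ge\lambda(\|v\|^2-\epsilon N)$ for all $v\in[-1,1]^N$.

**Lemma A.2.** Suppose the eNTK matrix is $(\lambda,\epsilon)$-conditioned and the residuals $\rho_i=y_i-f_0(\xi_i)$ satisfy $\|\rho\|^2\le AN$. Then some $\Delta$ with $\|\Delta\|_*^2\le AG/\lambda$ has $\frac1N\sum_i|\rho_i-\langle g(\xi_i),\Delta\rangle|\le\sqrt{A\epsilon}$.

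*Proof.* Let $R^2=AN/\lambda$. By the minimax theorem,
$$\min_{\|\Delta\|\le R}\sum_i|\rho_i-\langle g(\xi_i),\Delta\rangle|=\max_{v\in[-1,1]^N}\Big(v\cdot\rho-R\sqrt{v^\top Kv}\Big).$$
Now use $v\cdot\rho\le\sqrt{AN}\,\|v\|$ and $\|v\|\le\sqrt{v^\top Kv/\lambda}+\sqrt{\epsilon N}$. ∎

**Lemma A.3.** Let $\lambda,\epsilon\in(0,1]$. Let $\psi$ be a random vector with $\|\psi\|\le1$, $\|\mathbb E\psi\otimes\psi\|\le1/r$ and $\Pr(\|\psi\|^2<\lambda)\le\epsilon^2/4$. Suppose $N\le c\lambda^2\epsilon^4r$. With probability at least $1-\epsilon$, the Gram matrix of $N$ independent copies is $(\lambda,\epsilon)$-conditioned and has a principal submatrix of size at least $(1-\epsilon)N$ with smallest eigenvalue at least $\lambda/2$.

*Proof.* Let $O$ be the off-diagonal part. For a uniformly random subset $I$ of indices, a sum over $i\ne k$ is four times the expected sum over $i\in I$, $k\notin I$. Hence
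$$\|O\|_{\infty\to1}\le4\,\mathbb E_I\sup_{z\in Z}\sum_{i\in I}|\langle\psi_i,z\rangle|,\qquad Z=\Big\{\sum_{k\notin I}v_k\psi_k:|v_k|\le1\Big\}.$$
Fix $I$. Symmetrization and contraction give
$$\mathbb E\sup_{z\in Z}\|z\|=\mathbb E\sup_{\|u\|\le1}\sum_{k\notin I}|\langle\psi_k,u\rangle|\le N/\sqrt r+2\sqrt N\le3\sqrt N.$$
Apply them again conditionally on $Z$, with random signs $\varepsilon_i$:
$$\mathbb E\sup_{z\in Z}\sum_{i\in I}|\langle\psi_i,z\rangle|\le\frac{3N^{3/2}}{\sqrt r}+2\sum_{k\notin I}\mathbb E\Big|\Big\langle\sum_{i\in I}\varepsilon_i\psi_i,\psi_k\Big\rangle\Big|\le\frac{5N^{3/2}}{\sqrt r}.$$

By Markov's inequality, with probability at least $1-\epsilon$ we have $\|O\|_{\infty\to1}\le\lambda\epsilon N/8$ and at most $\epsilon N/2$ diagonal entries are below $\lambda$. This proves the first claim.

For the second, apply (T4). Discard the small diagonal entries and the at most $\epsilon N/2$ indices with $D_{ii}^2>2/(\epsilon N)$. The remaining part of $O$ has norm at most $\lambda/2$. ∎

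## B Proof of Theorem 4.1

Discard neurons with zero weights, which never move. Let $\hat w_j=w_j/\|w_j\|$, and let $\nu$ give neuron $j$ probability $a_j^2/B$. Its *gate* is $u_j(x)=\mathbf 1\{w_j\cdot x>0\}$. The gate vector $u(x)=(u_j(x))_j$ lies in the unit ball of $L^2(\nu)$.

### B.1 The Gates Have High Rank

For $\epsilon\in(0,1)$, set
$$m=\Big\lfloor\frac{c_1\epsilon^2M}{dL}\Big\rfloor,\qquad\gamma=\frac{c_2\epsilon^2}{\kappa^2L^2},\qquad\lambda=\frac{C_3\kappa^2dL^2}{\epsilon^3M},\qquad k=\Big\lfloor\frac{\gamma\epsilon}\lambda\Big\rfloor.$$
We choose $c_1$ small first, and then $c_2$ small and $C_3$ large.

**Lemma B.1.** Suppose $k\ge1$. With probability at least $1-C/M$, for every $\kappa$-memorizer and every subspace $U\subset L^2(\nu)$ of dimension at most $k$,
$$\mu\{x:\operatorname{dist}(u(x),U)^2\le\gamma\}\le\epsilon.\tag{4}$$

*Proof.* The assumption implies $1/M\le\lambda\le\gamma$, $\epsilon^2M\ge C_3L^2$ and $m\ge c_1\epsilon^2M/(2dL)$. In particular $\lambda m\ge c_1C_3L/2$.

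**Step 1: three events that do not involve the network.** Fix an $M^{-2}$-net of the sphere of size at most $(3M^2)^d$. Let $\mathcal A$ consist of all sets
$$\Big\{x:\ \lambda+\tfrac1m\,v(x)^\top\big(I+\Gamma/(\lambda m)\big)^{-1}v(x)\le11\gamma\Big\}.$$
Here $v(x)\in\{0,1\}^m$ lists any $m$ gates, and $\Gamma$ is the Gram matrix in $L^2(\mu)$ of any $m$ gates with directions in the net. Let $\mathcal F$ consist of all functions
$$F(x)=\sum_{l\le2m}\mathbf 1\{w'_l\cdot x>0\}\,(b_l\cdot x),\qquad w_l',b_l\in\mathbb R^d.$$

By Sauer's lemma, $\mathcal A$ has at most $e^{CmdL}$ traces on $2M$ points. The same holds for the sets $\{F>0\}$, because $F$ is linear in $2md$ parameters once its gates are fixed. With probability at least $1-C/M$, the following hold.

(i) Every $A\in\mathcal A$ with $\mu(A)\ge\epsilon/3$ contains at least $\epsilon M/4$ pre-training inputs.

(ii) If $A\in\mathcal A$ contains at least $\epsilon M/4$ inputs, then every $F\in\mathcal F$ has $y_iF(x_i)\le0$ on more than a fraction $p/4$ of them.

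(iii) For every unit vector $w$, $\sum_i(w\cdot x_i)^2\,\mathbf 1\{(w\cdot x_i)^2>CL/d\}\le C$.

Event (i) follows from (T6). For (ii), condition on the inputs. Each label disagrees with a fixed prediction independently with probability at least $p$. A Chernoff bound gives failure probability $e^{-c\epsilon M}$ for each pair of traces, and we take a union bound.

For (iii), (T5) and a union bound give $\|X_J\|^2\le C_0(1+|J|L/d)$ for every subset $J$ of the inputs. Take $J=\{i:(w\cdot x_i)^2>2C_0L/d\}$. The sum $Z$ over this set satisfies $Z\le C_0+Z/2$, so $Z\le2C_0$.

Assume (i)–(iii). Suppose that the set $A$ in (4) has measure greater than $\epsilon$ for some memorizer and some $U$. We will contradict (ii).

**Step 2: a small ridge residual.** Let $\Sigma=\mathbb E_\mu\,u\otimes u$, and define
$$R(x)=\min_{g\in L^2(\mu)}\Big\{\mathbb E_{j\sim\nu}\big(u_j(x)-\langle g,u_j\rangle\big)^2+\lambda\|g\|^2\Big\}=\big\langle u(x),(I+\Sigma/\lambda)^{-1}u(x)\big\rangle.$$
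Let $\Sigma_A=\mathbb E_\mu[\mathbf 1_A\,u\otimes u]\preceq\Sigma$. Its eigenvalues beyond the first $k$ sum to at most $\gamma\mu(A)$. Therefore
$$\mathbb E_\mu[\mathbf 1_AR]\le\operatorname{tr}\big(\Sigma_A(I+\Sigma_A/\lambda)^{-1}\big)\le k\lambda+\gamma\mu(A)\le2\gamma\mu(A).$$
It follows that $\mu\{R\le4\gamma\}\ge\epsilon/2$.

**Step 3: transfer to the pre-training inputs.** Sample a list $S$ of $m$ neurons independently from $\nu$. For $t\in\mathbb R$ and $g\in L^2(\mu)$, let
$$q_x(t,g)=\mathbb E_{j\sim\nu}\big(tu_j(x)-\langle g,u_j\rangle\big)^2+\lambda(t^2+\|g\|^2).$$
Define $q_x^S$ in the same way, averaging over $S$. Call $x$ *typical* if $q_x/2\le q_x^S\le2q_x$.

Apply (T2) to the vectors $(u_j(x),-u_j)$, multiplied by the inverse square root of the form $q_x$. They span a finite-dimensional space and have squared norms at most $2/\lambda$. Thus each fixed $x$ is typical with probability at least $1-M^{-3}$. Fix an $S$ for which all pre-training inputs are typical and the atypical inputs have measure at most $1/M$.

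Let $u_S(x)$ list the sampled gates, and let $\Gamma_S$ be their Gram matrix in $L^2(\mu)$. The minimizer $g_x$ of $q_x^S(1,\cdot)$ is a linear function of $u_S(x)$, and the minimum is
$$R_S(x)=\lambda+\tfrac1m\,u_S(x)^\top\big(I+\Gamma_S/(\lambda m)\big)^{-1}u_S(x).$$
For typical $x$ we have $R_S\le2(R+\lambda)$. Hence $\mu\{R_S\le10\gamma\}\ge\epsilon/3$.

Round the directions to the net in $\Gamma_S$ only. Each entry changes by at most $M^{-2}$, so $R_S$ changes by at most $1/(\lambda M^2)\le\gamma$. We obtain $A'\in\mathcal A$ with $\mu(A')\ge\epsilon/3$, on which $R_S\le12\gamma$. By (i), the set $\mathcal I=\{i:x_i\in A'\}$ has size at least $\epsilon M/4$.

Put $\rho_j(x)=u_j(x)-\langle g_x,u_j\rangle$. For $i\in\mathcal I$, typicality gives $q_{x_i}(1,g_{x_i})\le24\gamma\le1$. Consequently
$$\mathbb E_{j\sim\nu}\,\rho_j(x_i)^2\le24\gamma,\qquad\max_j\rho_j(x_i)^2\le4/\lambda.\tag{5}$$

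**Step 4: compression.** With $s_j=\operatorname{sign}a_j$, we have $f_0(x)=B\,\mathbb E_{j\sim\nu}[s_j(\hat w_j\cdot x)u_j(x)]$. Sample a second list $S'$ of $m$ neurons from $\nu$, and set
$$F(x)=B\,\mathbb E_{j\sim\nu}\big[s_j(\hat w_j\cdot x)\langle g_x,u_j\rangle\big]+\frac Bm\sum_{j\in S'}s_j(\hat w_j\cdot x)\rho_j(x).$$
Since $g_x$ is linear in $u_S(x)$, this function lies in $\mathcal F$, with gates from $S$ and $S'$. Its mean over $S'$ is $f_0(x)$. By (iii) and (5),
$$\begin{aligned}\mathbb E_{S'}\sum_{i\in\mathcal I}(F-f_0)^2(x_i)&\le\frac{B^2}m\sum_{i\in\mathcal I}\mathbb E_{j\sim\nu}(\hat w_j\cdot x_i)^2\rho_j(x_i)^2\\&\le\frac{C\kappa^2dL}{c_1\epsilon^2}\Big(\frac{L\gamma|\mathcal I|}d+\frac1\lambda\Big)\le\frac C{c_1}\Big(c_2+\frac1{C_3}\Big)|\mathcal I|\le\frac{p|\mathcal I|}4.\end{aligned}$$
Choose $S'$ attaining this bound. Since $y_if_0(x_i)\ge1$, at most $p|\mathcal I|/4$ indices in $\mathcal I$ have $y_iF(x_i)\le0$. This contradicts (ii). ∎

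### B.2 From Gates to Gradients

Let $\phi(x)=u(x)\otimes x\in L^2(\nu)\otimes\mathbb R^d$.

**Lemma B.2.** Suppose (4) holds for all $U$ of dimension at most $k$. For every subspace $V$ of dimension $r\le\gamma^4\epsilon^3k(d-1)/256$,
$$\mu\{x:\operatorname{dist}(\phi(x),V)<\gamma^2\epsilon/16\}\le3\epsilon.$$

*Proof.* Let $\Pi$ be the projection onto $V$. Define an operator $W\succeq0$ on $L^2(\nu)$ by
$$\langle v,Wv\rangle=\sum_{l\le d}\|\Pi(v\otimes e_l)\|^2.$$
Its trace is $r$. Let $U$ be spanned by its top $k$ eigenvectors, so that $W\preceq(r/k)I$ on $U^\perp$.

Draw a uniform orthonormal pair $(x',z)$. With $\vartheta=\gamma\epsilon/2$, the point $x=x'\cos\vartheta+z\sin\vartheta$ has law $\mu$. Let $v$ be the projection of $u(x')$ onto $U^\perp$. Each gate separates $x$ from $x'$ with probability $\vartheta/\pi$. Also $\mathbb E[zz^\top\mid x']\preceq I/(d-1)$. Hence
$$\mathbb E\|u(x)-u(x')\|^2=\frac\vartheta\pi,\qquad\mathbb E\|\Pi(v\otimes z)\|^2\le\frac r{k(d-1)}.$$
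By (4) and Markov's inequality, with probability at least $1-3\epsilon$,
$$\|v\|^2>\gamma,\qquad\|u(x)-u(x')\|^2\le\gamma/4,\qquad\|\Pi(v\otimes z)\|\le\gamma^2\epsilon/16.$$
On this event $\langle u(x),v\rangle\ge\gamma/2$. Therefore
$$\frac{\gamma^2\epsilon}8\le\frac\gamma2\sin\vartheta\le\langle\phi(x),v\otimes z\rangle\le\operatorname{dist}(\phi(x),V)+\frac{\gamma^2\epsilon}{16}.\qquad∎$$

*Proof of Theorem 4.1.* Apply Lemmas B.1 and B.2 with $\epsilon'=\epsilon^2/(12\kappa)$ in place of $\epsilon$. The condition $d\le M/Q$ ensures $k\ge1$. The largest allowed $r$ is at least $M$ divided by a fixed power of $2\kappa L/\epsilon$.

Let $V$ be spanned by the top $r$ eigenvectors of $\mathbb E\,\phi(\xi)\otimes\phi(\xi)$ under the downstream distribution. Let $\psi$ be the projection of $\phi$ onto $V^\perp$. Then $\|\mathbb E\psi\otimes\psi\|\le1/r$. With $\lambda'=(\gamma^2\epsilon'/16)^2$, we also have $\Pr(\|\psi\|^2<\lambda')\le3\kappa\epsilon'=\epsilon^2/4$.

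The first-layer gradients give
$$K\succeq B\operatorname{Gram}(\phi(\xi_i))\succeq B\operatorname{Gram}(\psi(\xi_i)).$$
Lemma A.3 yields both claims once the exponent in $Q$ is large enough. ∎

## C Proof of Theorem 5.1

**Lemma C.1 (Scale).** With probability at least $1-1/M$, every network with $B\le M$ and $y_if(x_i)\ge1$ for all $i\le M$ satisfies $1+\mathbb E_\mu f^2\le CB^2L^3/M$.

*Proof.* Such a network has $B\ge1$. By contraction, networks of total weight at most $b$ have Rademacher complexity at most $2b/\sqrt M$. Apply (T1) to the loss $(1-yf)_+^2$ for $b=1,\dots,M$, with $\delta=M^{-2}$. The label noise makes the risk at least $p(1+\mathbb E_\mu f^2)$. ∎

**Lemma C.2 (Flatness).** Let $\theta_0$ be balanced with $\sqrt d\le B\le M$, and let $d\le M$. Set
$$\alpha=\frac B{\sqrt d},\qquad\delta_0=\kappa L\Big(\frac N{B\sqrt d}+\alpha^{-1/3}\Big).$$
Every $\kappa$-in-domain input distribution is $C\delta_0$-flat. With probability at least $1-\zeta-1/M$, the empirical distribution of $N$ samples is $(C\delta_0/\zeta)$-flat.

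*Proof.* Let $\operatorname{Av}$ denote the mean under either distribution. Put
$$\tau=\frac{\alpha^{-2/3}}{\sqrt d},\qquad t_j=|\hat w_j\cdot\xi|,\qquad H_j=\operatorname{Av}\frac{\xi\xi^\top}{\max(t_j,\tau)},\qquad\beta=C\kappa L\Big(\frac1{\sqrt d}+\frac1{N\tau}\Big).$$
Note that $1/B\le\tau\le d^{-1/2}\le\beta$ and $\beta N/B=C\delta_0$.

Under $\mu$, the variable $t_j$ has density at most $\sqrt d$. By symmetry, $H_j$ then has eigenvalue at most $\mathbb Et_j\le d^{-1/2}$ along $\hat w_j$. Its other eigenvalues are at most $\sqrt d\,(1+\log(1/\tau))/(d-1)$. For the downstream distribution this gives $\|H_j\|\le\beta$, and also $\|\operatorname{Av}\xi\xi^\top\|\le\beta^2$.

By (T3), each of these inequalities fails for the sample with probability at most $M^{-4}$. For the second we use $1/N\le(d^{-1/2}+1/(N\tau))^2$. Call $j$ *bad* if $\|H_j\|>\beta$, and define
$$b=\tau\sum_ja_j^2\operatorname{Av}\mathbf 1\{t_j\le\tau\}+\sqrt d\sum_{j\text{ bad}}a_j^2.$$
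Then $\mathbb Eb\le\kappa\tau^2\sqrt d\,B+M^{-2}\le2\kappa\alpha^{-1/3}$. For the sample, with the stated probability, $b\le2\delta_0/\zeta$ and $\|\operatorname{Av}\xi\xi^\top\|\le\beta^2$.

Write $\Delta=(\Delta_j^a,\Delta_j^w)_j$, and likewise for $D$. Let $I_j$ indicate that $\Delta$ changes gate $j$ at $\xi$. Then
$$|\langle J_\Delta,D\rangle|\le\sum_j\big(|D_j^a||\Delta_j^w\cdot\xi|+|\Delta_j^a||D_j^w\cdot\xi|\big)+\sum_j|a_j||D_j^w\cdot\xi|\,I_j.$$
The first sum has mean at most $\beta\|\Delta\|\|D\|$. We split the second into three parts and apply Cauchy–Schwarz to each.

- For good $j$ with $t_j>\tau$, balance shows that $I_j=1$ implies $|a_j|\le|\Delta_j^w\cdot\xi|/t_j$. These terms have total mean at most $\beta\|\Delta\|\|D\|$.
- For good $j$ with $t_j\le\tau$, use $\operatorname{Av}[(D_j^w\cdot\xi)^2\mathbf 1\{t_j\le\tau\}]\le\tau\beta\|D_j^w\|^2$. These contribute at most $\sqrt{\beta b}\,\|D\|$.
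- Bad neurons contribute at most $(b/\sqrt d)^{1/2}\|D\|\le\sqrt{\beta b}\,\|D\|$.

Thus $\operatorname{Av}|\langle J_\Delta,D\rangle|\le b+\beta\|\Delta\|^2+2\beta\|D\|^2$.

Next, $\|J_\Delta\|^2\le2\|\Delta\|^2+2\sum_ja_j^2I_j$, and
$$a_j^2I_j\le a_j^2\mathbf 1\{t_j\le\tau\}+\frac{(\Delta_j^w\cdot\xi)^2}{\tau\max(t_j,\tau)}.$$
Using $I_j\le1$ for bad neurons, we get
$$\operatorname{Av}\|J_\Delta\|^2\le6(b+\beta\|\Delta\|^2)/\tau\le3G(b+\beta\|\Delta\|^2).$$
Both flatness bounds follow, since $\beta\|\Delta\|^2\le C\delta_0\|\Delta\|_*^2$ and likewise for $D$. ∎

*Proof of Theorem 5.1.* Let $\zeta=c\epsilon$. The hypotheses imply $B\le M$ and $1/M\le\zeta$. Lemma C.1 gives
$$B\ge c\sqrt M/L^{3/2},\qquad\mathbb E(y-f_0(\xi))^2\le C\kappa^3L^3.$$
With probability at least $1-\zeta$, the mean squared residual on the sample is therefore at most $A=C\kappa^3L^3/\zeta$.

Apply Theorem 4.1 with accuracy $\zeta^4/A$, and let $Q$ be the resulting factor. If the exponent in the lower bound on $P$ is large enough, then $2AQ\le\zeta^2P$. In particular $d,N\le M/Q$, as that theorem requires. Lemma A.2 now gives (1).

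The bounds on $d$, $N$ and $B$ give $\alpha\ge1$ and $\delta_0\le C\kappa L^{5/2}/P^3$. Thus $\delta=C\delta_0/\zeta$ satisfies $\delta P^2\le\zeta^3$. Lemma C.2 and Proposition A.1 complete the proof. ∎

## D Existence of Memorizers and Sharpness

### D.1 Memorizers Exist

The next construction adapts the Hermite perturbation idea of Bubeck et al. (2020). We need a version without biases that fits every example.

**Lemma D.1.** If $d\le M\le d^s$, then with probability at least $1-C/M$ there is an $L^C$-memorizer of width at most $M+1$.

*Proof.* With this probability, $|x_i\cdot x_k|\le C\sqrt{L/d}$ for $i\ne k$, and $\|\sum_ix_ix_i^\top\|\le CML/d$. Fix an odd constant $q$ such that $\sum_{i\ne k}|x_i\cdot x_k|^q\le1/4$ for every $k$.

Let $h_q$ be the normalized Hermite polynomial. For independent standard Gaussian vectors $w,w'$, put
$$V(w)=\sqrt{d/M}\sum_iy_i\,h_q(w\cdot x_i)\,x_i.$$
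Since $\mathbb E\,h_q(w\cdot x_i)h_q(w\cdot x_k)=(x_i\cdot x_k)^q$, we have $\mathbb E\|V\|^2\le2d$ and $\mathbb E(V\cdot x_k)^2\le CL$. By hypercontractivity, the event $\mathcal E=\{\max_k|V\cdot x_k|\le\Lambda\}$ has probability at least $1-M^{-10}$ for some $\Lambda=L^C$.

Let $S(z)=\mathbb E\,\sigma(z+Z)$, with $Z$ standard normal. Then $S'$ is the normal distribution function. It is entire, and $|S'|\le2$ on the strip $|\operatorname{Im}z|\le1$. Hence
$$\varphi_k(t)=\mathbb E\,\mathbf 1_{\mathcal E}\big[S(w\cdot x_k+tV\cdot x_k)-S(w\cdot x_k)\big]$$
is analytic and bounded by $2$ on the disc $|t|\le1/\Lambda$. Its derivative at zero is
$$\varphi_k'(0)=b_q\sqrt{d/M}\sum_iy_i(x_i\cdot x_k)^{q+1}+O(M^{-4}),\qquad b_q=\mathbb E\,S'(Z)h_q(Z).$$
By Gaussian integration by parts, $b_q$ is a nonzero multiple of the $(q-1)$st derivative of the $\mathcal N(0,2)$ density at $0$. It is nonzero because $q$ is odd.

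Bernstein's inequality gives $|h'(0)|\le2\Lambda D\max_{|t|\le1/(2\Lambda)}|h(t)|$ for real polynomials $h$ of degree at most $D$. By Hahn–Banach, there is a signed measure $\pi$ on this interval, of total variation at most $2\Lambda D$, with $\int h\,d\pi=h'(0)$ for all such $h$.

On the same interval, $\varphi_k$ is within $2^{1-D}$ of its Taylor polynomial of degree $D$. With $D=\lceil CL\rceil$, we get $\int\varphi_k\,d\pi=\varphi_k'(0)+O(M^{-4})$. Since $\int d\pi=0$, the function
$$F(x)=\frac2{b_q}\sqrt{\frac Md}\int\mathbb E\big[\mathbf 1_{\mathcal E}\,\sigma\big((w+w'+tV(w))\cdot x\big)\big]\,d\pi(t)$$
satisfies $y_kF(x_k)\ge3/2-o(1)\ge1$. It is a mixture of neurons with total weight at most $C\Lambda D\sqrt M$. By Carathéodory's theorem, $M+1$ neurons reproduce its values on the inputs with no larger total weight. Rescaling each neuron balances the network. ∎

*Proof of Corollary 5.2.* Multiply the output of the $\kappa_0$-memorizer from Lemma D.1 by $2L$, keeping it balanced. Its objective value is at most $1/M+4\omega\kappa_0L\sqrt M=o(1)$. A global minimizer is balanced and has no larger objective. Each of its losses is then below $\log(1+e^{-1})$, so its margins are at least $1$. Its penalty $2\omega B$ obeys the same bound, so $B\le(1+2\kappa_0L)\sqrt M$. ∎

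### D.2 Proof of Theorem 5.3

Start from the $\kappa_0$-memorizer of Lemma D.1, and call its total weight $B/2$. Let $e(\psi)=(\cos\psi,\sin\psi,0,\dots,0)$. For each $\psi_j=2\pi j/n'$, $j=1,\dots,n'$, add two neurons with direction $e(\psi_j)$, opposite output signs, and $a_j^2=\|w_j\|^2=B/(4n')$. The function is unchanged, and the total weight is now $B$.

Take $\kappa$ to be a sufficiently large power of $L$. Lemma C.1 and the assumed ranges give
$$B\ge\sqrt d,\qquad T\le B^2/\kappa,\qquad N\ge\kappa B\sqrt d/(2\kappa_0).$$

**The task.** Let $(\varrho,\varphi)$ be the polar coordinates of the first two coordinates of $x$. Choose an even $k$ with $C_1B/\sqrt d\le k^2\le4C_1B/\sqrt d$, where $C_1$ is a large constant. Put
$$W(x)=\sqrt d\,\varrho\cos k\varphi.$$
Since $\mathbb E_\mu W^2=1$ and $\mathbb E_\mu W^4\le8$, we have $\mathbb E_\mu\mathrm{cl}(4W)\ge c_*$ for an absolute constant $c_*>0$.

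Define $\Delta^\circ$ by moving the input weight of the $j$th new positive neuron by $\frac A{n'a_j}\sin(k\psi_j)\,e'(\psi_j)$. As $n'\to\infty$, uniformly in $x$,
$$\langle\nabla f(x;\theta_0),\Delta^\circ\rangle\to\frac A{2\pi}\int_0^{2\pi}\sin(k\psi)\,\frac{d}{d\psi}\sigma\big(\varrho\cos(\psi-\varphi)\big)\,d\psi=\pm\frac{Ak\,\varrho\cos k\varphi}{\pi(k^2-1)}.$$
Choose $A$ so that the limit is $W$. Then $|A|\le\pi k\sqrt d$. Fix $n'$ so that the error is at most $c_*/32$.

The task is $\xi\sim\mu$ with target $y=\bar f(\xi;\theta_0+\Delta^\circ)$. It is $\kappa$-in-domain by Lemma C.1.

**The kernel learns the task.** We have $\|\Delta^\circ\|_*^2\le8A^2/N\le CC_1\kappa_0/\kappa$. Inequality (2) holds with $\ell_t^\circ=0$. It gives $\|\bar\Delta_t-\Delta^\circ\|_*\le\|\Delta^\circ\|_*$ for all $t$. It also bounds the expected clipped training error at a uniform time by $C\|\Delta^\circ\|_*$. By (3), the test error obeys a bound of the same form. For large $\kappa$,
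$$\mathbb E\,\mathrm{cl}(\bar f_t-f_0-W)\le c_*/16.\tag{6}$$

**The network does not.** Homogeneity gives $\langle\nabla f,\theta\rangle=2f$. Also $\chi_t\,(f_t(\xi_{i_t})-y_{i_t})\ge0$. Hence
$$\|\theta_{t+1}\|^2\le(1+\eta^2)\|\theta_t\|^2+4\eta|y_{i_t}|.$$
Since $\eta=1/(4B)$ and $T\le B^2/\kappa$, we get $\mathbb E\|\theta_t\|^2\le4B$. Thus $h=f_t-f_0$ is a network of expected total weight at most $3B$.

Total weight controls the variation of the derivative, as in Savarese et al. (2019). Let $\mathsf D$ be the centered second difference in $\varphi$ with step $\pi/k$. On a circle of rotation, the derivative of $\sigma(w\cdot x)$ has total variation at most $C\varrho\|w\|$. Therefore
$$\mathbb E_\mu|\mathsf D\sigma(w\cdot x)|\le\frac{C\|w\|}{k^2\sqrt d},\qquad\mathbb E|\mathsf Dh|\le\frac C{C_1}\le\frac{c_*}2.$$
On the other hand, $\mathsf DW=-4W$. By rotation invariance,
$$c_*\le\mathbb E\,\mathrm{cl}(\mathsf DW)\le\mathbb E|\mathsf Dh|+4\,\mathbb E\,\mathrm{cl}(h-W).$$
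So $\mathbb E\,\mathrm{cl}(f_t-f_0-W)\ge c_*/8$. Together with (6), this gives $\mathbb E\,\mathrm{cl}(f_t-\bar f_t)\ge c_*/16$. ∎

## E Deep Models

Let $h(\xi;\vartheta)$ be any representation with $\|h(\xi;\vartheta_0)\|\le1$. Let the head $\Phi$ have one row $\Phi_v$ for each of $V$ words. Let $\Pi$ be any orthogonal projection on $\mathbb R^V$, which may be used to remove dominant directions. Put $z(\xi)=\Pi\Phi h(\xi;\vartheta_0)$. The pre-training input distribution is now arbitrary.

**Theorem E.1.** Suppose $\|\Pi\Phi\|\le\kappa\sqrt V$ and, under the pre-training distribution, $\|z\|^2\ge V$ almost surely and $\|\mathbb Ezz^\top\|\le V/r$.

(a) We have $\frac1V\sum_v\|\Phi_v\|^2\ge r$.

(b) Take a word with $\alpha=\|\Phi_v\|\ge\sqrt r/\kappa$, and write its logit as $f=\alpha\langle u,h(\xi;\vartheta)\rangle$. Fine-tune $\theta=(u,\vartheta)$ from $\theta_0=(\Phi_v/\alpha,\vartheta_0)$, with $G=\kappa^2\alpha^2$. Assume that:

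- for all inputs, the gradient and Hessian of $f/\alpha$ have norm at most $\kappa$ on the unit ball around $\theta_0$;
- downstream inputs have density at most $\kappa$ relative to pre-training inputs, and $\mathbb E(y-f_0(\xi))^2\le\kappa^2$.

If $P\ge(2\kappa/\epsilon)^C$ and $N\le\sqrt r/P^3$, then fine-tuning has $\epsilon$-kernel behavior.

*Proof.* Cauchy–Schwarz in each column gives $\|\mathbb Ezh^\top\|_F^2\le\|\mathbb Ezz^\top\|\,\mathbb E\|h\|^2\le V/r$. Therefore
$$V\le\mathbb E\|z\|^2=\langle\Pi\Phi,\mathbb Ezh^\top\rangle\le\|\Phi\|_F\sqrt{V/r},$$
which is (a).

For (b), each step has length at most $1/(2\kappa\alpha)$, and $T\le\kappa\alpha$. The iterates therefore stay in the unit ball around $\theta_0$. There, the Hessian bound makes every input distribution $\delta$-flat with $\delta=N/(\kappa\alpha)\le P^{-3}$.

Let $\psi=z/(\kappa\sqrt V)$. Then $\kappa^{-2}\le\|\psi\|^2\le1$, and its downstream second moment has norm at most $1/r$. The gradient in $u$ gives
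$$K\succeq\alpha^2\operatorname{Gram}(h(\xi_i;\vartheta_0))\succeq\alpha^2\operatorname{Gram}(\psi(\xi_i)).$$

Put $\zeta=c\epsilon$ and $A=\kappa^2/\zeta$. By Lemma A.3 and Markov's inequality, with probability at least $1-2\zeta$, the matrix $K$ is $(\alpha^2/\kappa^2,\zeta^4/A)$-conditioned and the mean squared residual is at most $A$. Lemma A.2 then gives (1), because $\kappa^4A\le\zeta^2P$. Since $\delta P^2\le1/P\le\zeta^3$, Proposition A.1 applies. ∎
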